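# Index Geometry and Minimax Regret in Common-Link Single-Index Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual bandits in which arm $i$ has mean reward $f(x^\top\beta_i)$. The unit vectors $\beta_i$ and the common monotone link $f$ are unknown, and only the average slope of $f$ is bounded below. Arya, Bhattacharjee and Sriperumbudur (2026) report a regret rate of $\sqrt T$ under a common link and describe it as minimax optimal. We determine how far this rate can be improved, by finding the local minimax regret around every configuration of indices up to logarithmic factors. For Lipschitz links exactly four rates occur: $\log T$, $T^{1/3}$, $T^{2/5}$ and $T^{1/2}$. The convex geometry of the indices decides which one applies, and $T^{1/2}$ occurs only where two indices coincide. Hölder smoothness $s$ has no effect until $s=2$, after which the exponent $2/5$ becomes $s/(3s-1)$. The lower bounds hold even when the link is known. For distinct indices, the same geometry decides whether inference on them is free or must be paid for in regret.

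## 1 Introduction

Single-index bandits let the reward of each action depend on the context through one linear score, without specifying how the score is converted into a reward. Arya, Bhattacharjee and Sriperumbudur (2026), hereafter ABS, estimate the scores by Stein's identity, which requires only that the link have nonzero average slope. They preserve the identity under adaptive sampling by forced exploration and inverse-propensity weighting. When the arms share a Lipschitz link, they report regret of order $\sqrt T$ (their Theorem 6 and the sentence following it).

Faster rates are known under further conditions on the link. Goldenshluger and Zeevi (2013) proved that $\log T$ is optimal for linear rewards under a margin condition. Bastani, Bayati and Khosravi (2021) and Hao, Lattimore and Szepesvári (2020) showed that diverse contexts can replace exploration. The closest work is Arya and Ong (2026). For two arms, Gaussian contexts and a strictly increasing common link, they obtain $O(\log T)$ regret under a local stability condition, with constants that depend on the link. These results do not say what is possible under the average-slope condition alone.

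Other variants of the model behave differently. Ma and Cai (2025) obtain nonparametric minimax rates for arm-specific links. When the arms share one index, Kang et al. (2026) obtain $\widetilde O(\sqrt T)$ regret for monotone links, while Dey, Bhore and Ghosh (2026) and Liu, Kang and Lee (2026) prove $T^{2/3}$ lower bounds without monotonicity.

Our starting point is that a low-regret policy sees an arm mostly where it is optimal. Some arms are optimal at every level of their own score, so they reveal the slope of the link wherever it lies. Other arms are never optimal at a negative score. If most of the slope lies on the negative half-line, information about such an arm must be bought with regret. The resulting rate depends on how the decision boundary meets the level set on which the score is zero.

### Contributions

- **A complete classification.** Theorem 1 gives the local minimax regret at every configuration, for all fixed numbers of arms, dimensions and smoothness levels $s\ge1$. It resembles in form the classification of partial-monitoring games (Bartók et al., 2014). To our knowledge, the intermediate rates and the geometric conditions are new.
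- **An estimator that does not need a strong signal.** We construct a localized Stein equation that uses only exploitation rounds. A transport inequality bounds the regret by the error in this equation, however flat the link is on the observed range. The link is never estimated.
- **A threshold in the number of arms.** For random indices, the typical rate changes from $\log T$ to $T^{1/3}$ when the number of arms passes twice the dimension.
- **The cost of inference.** In the two intermediate regimes, the product of regret and squared confidence width is bounded below up to a logarithm. In the logarithmic regime, root-$T$ inference is free.

**Notation.** We write $\ell=\log T$ and $u_-=\max(-u,0)$. The horizon $T$ is always taken sufficiently large. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed quantities $d,L,p,s,\mu,B^\circ,\rho$ introduced below. They never depend on $T$ or on the unknown instance.

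## 2 Problem Setup

Fix $d\ge2$ and $L\ge2$. In round $t$ the learner observes $X_t\in\mathbb R^d$, chooses $a_t\in\{1,\dots,L\}$ and receives
$$Y_t=f(X_t^\top\beta_{a_t})+\xi_t .$$
A *configuration* is a tuple $B=(\beta_1,\dots,\beta_L)$ of unit vectors. The distance between two configurations is $\max_i\|\beta_i-\beta_i'\|$.

**Assumption 1.**

- **(M1) Contexts.** The $X_t$ are i.i.d. with a known positive $C^1$ density $p$ and score $S=-\nabla\log p$. For some constant $A$, $p(x)\le A\exp(-\|x\|^2/A)$ and $\|S(x)\|\le A(1+\|x\|)$.
- **(M2) Noise.** The $\xi_t$ are i.i.d. $N(0,1)$ and independent of the contexts.
- **(M3) Link.** The link is nondecreasing and 1-Lipschitz, with $|f(0)|\le1$. For a given $s\ge1$ and $k=\lceil s\rceil-1$, it satisfies $|f^{(k)}(u)-f^{(k)}(v)|\le|u-v|^{s-k}$.
- **(M4) Stein signal.** $\mathbb Ef'(X^\top\beta_i)\ge\mu$ for all $i$. Here $0<\mu\le\mu_0$, with the constant $\mu_0=\mu_0(p,s)$ defined in Section 6.

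**Remark 1.** (i) Condition (M1) covers all nondegenerate Gaussian laws and their finite mixtures. (ii) Condition (M4) is a uniform version of the nonzero-signal condition of ABS. (iii) Their Theorem 6 does not list monotonicity, but its proof ranks arms by estimated index, which presumes a nondecreasing link. We assume this explicitly and use none of their results.

The expected regret of a policy $\pi$ is
$$R_T(\pi;B,f)=\mathbb E\sum_{t\le T}\Big\{\max_if(X_t^\top\beta_i)-f(X_t^\top\beta_{a_t})\Big\}.$$
Let $\mathcal P(B^\circ,\rho)$ be the set of instances $(B,f)$ that satisfy Assumption 1 with $B$ within distance $\rho$ of $B^\circ$. The local minimax regret is
$$R_T^*(B^\circ,\rho)=\inf_\pi\sup_{\mathcal P(B^\circ,\rho)}R_T(\pi;B,f).$$

### 2.1 Classification of Configurations

Call arm $i$ *exposed* if some $z\perp\beta_i$ satisfies $z^\top\beta_j<0$ for all $j\ne i$, and *hidden* otherwise. A configuration *lies in a hemisphere* if some $x\ne0$ satisfies $x^\top\beta_j\le0$ for all $j$. With $\bar s=\max(s,2)$, define four types.

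| Type | Condition on $B$ | Exponent $\alpha(B)$ |
|---|---|---|
| I | Every arm is exposed | $0$ |
| II | None of I, III, IV holds | $1/3$ |
| III | The indices are distinct, $\beta_i=-\beta_j$ for some pair, and $B$ lies in a hemisphere | $\bar s/(3\bar s-1)$ |
| IV | Two indices coincide | $1/2$ |

An arm with an equal or opposite partner is hidden, so the types are disjoint. Linearly independent indices are of type I. Three generic indices in the plane are of type II. Two arms with opposite indices are of type III.

**Theorem 1 (Local minimax regret).** For every $B^\circ$ there is $\rho_0>0$ such that the following holds for each fixed $\rho\in(0,\rho_0]$. If $B^\circ$ is of type I, then $R_T^*(B^\circ,\rho)\asymp\log T$. Otherwise, with $\alpha=\alpha(B^\circ)$,
$$\frac{T^{\alpha}}{\log T}\ \lesssim\ R_T^*(B^\circ,\rho)\ \lesssim\ T^{\alpha}(\log T)^8 .$$
The lower bounds also hold for policies that are told $f$.

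**Corollary 1 (Adaptation).** There is a policy, not depending on $B^\circ$ or $\rho$, whose worst-case regret over $\mathcal P(B^\circ,\rho)$ is $O(T^{\alpha(B^\circ)}\ell^9)$ for every $B^\circ$ and all small enough $\rho$.

**Corollary 2 (Random indices).** Let the $\beta_i^\circ$ be independent and uniform on the sphere. Almost surely $B^\circ$ is of type I or II, and
$$P_{L,d}\le\mathbb P(\text{type II})\le LP_{L,d},\qquad P_{L,d}=\mathbb P\{\mathrm{Bin}(L-2,\tfrac12)\ge d-1\}.$$
If $d\to\infty$ and $L/d\to r$, the probability of type II tends to $0$ for $r<2$ and to $1$ for $r>2$.

The next lemma collects the geometric facts behind these results.

**Lemma 1.**

(a) If the indices are distinct and arm $i$ is hidden, there is $\gamma\in[0,1)$ such that $\max_jx^\top\beta_j\ge\gamma\,x^\top\beta_i$ whenever $x^\top\beta_i<0$.

(b) Put $\kappa=2$ if $B^\circ$ is of type II and $\kappa=1$ if it is of type III. Uniformly over configurations near $B^\circ$ and over $r>0$, the probability that the two largest of the $X^\top\beta_j$ both lie in $[-r,r]$ is at most $Cr^\kappa$.

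(c) Every $B$ close enough to $B^\circ$ has $\alpha(B)\le\alpha(B^\circ)$.

Sections 3–5 establish the upper bounds, and Section 6 gives the lower bounds and their consequences for inference. The proofs are in the Supplement.

## 3 Algorithm

Type I is handled by a greedy rule and type IV by Exp4; both are described in Supplement C. Here we treat types II and III.

Set $\varepsilon=T^{-\alpha/2}$. We call type III with $s>2$ the *smooth case*, and there we set $h=\varepsilon^{2/s}$. In the other cases we set $h=\varepsilon\ell^5$. Thus always $\varepsilon\ell^5\le h\le T^{-c}$.

**Algorithm 1.**

1. **Warm start.** Pull each arm $\lceil\varepsilon^{-2}\ell^2\rceil$ times. Let $b_i$ be the average of $Y_tS(X_t)$ over the pulls of arm $i$, normalized to unit length.
2. Let $u_{(1)}(x)\ge u_{(2)}(x)$ be the two largest of the $x^\top b_i$. Define the *contested set* and its *core* by
$$D=\{x:\|x\|\le\ell,\ u_{(1)}-u_{(2)}\le2\varepsilon\ell\},\qquad Q=\{x\in D:|u_{(1)}|\le4h\}.$$
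3. In each remaining round:
   - If $X_t\notin D$, pull $\arg\max_iX_t^\top b_i$.
   - If $X_t\in Q$ and we are not in the smooth case, follow the Exp4 learner of Lemma 2 with $q=h^\kappa$.
   - Otherwise pull $\arg\max_iX_t^\top\hat\beta_i$, using the current estimates from Section 4.

Confining exploration to a region of disagreement is a familiar idea (Foster et al., 2021). In type II, running Exp4 on all of $D$ would give only a $T^{2/5}$ bound, even after retuning $\varepsilon$. The improvement comes from learning on $D\setminus Q$ with data collected outside $D$.

## 4 Estimation of the Index Parameter

We use integration by parts against a weight, as in average-derivative estimation (Newey and Stoker, 1993) and Stein estimation (Yang, Balasubramanian and Liu, 2017). What matters here is the choice of weight and vector field.

Fix an arm $i$ and suppress it where convenient. Put
$$u=x^\top b_i,\qquad z=x-ub_i,\qquad m=\min_{j\ne i}x^\top(b_i-b_j).$$
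With $\chi(y)=\min\{1,\max(0,2y-1)\}$, define
$$w(x)=\frac1{|u|}\,\chi\Big(\frac{|u|}h\Big)\,\chi\Big(\frac{\ell^3m}{|u|}\Big)\,\chi\Big(\frac{4|u|}m\Big)\,\chi\Big(\frac{3\ell}{\|x\|}\Big)$$
when $m>0$ and $u\neq0$, and $w(x)=0$ otherwise. This is a Lipschitz function supported in
$$G^+=\{\|x\|\le6\ell,\ \ |u|\ge h/2,\ \ |u|/(2\ell^3)\le m\le8|u|\}.$$
On $G^+$ we have $m\ge h/(4\ell^3)>2\varepsilon\ell$. Hence, after the warm start, Algorithm 1 always pulls arm $i$ on $G^+$.

Parametrize the directions near $b_i$ as $b_i(\theta)=(b_i+\theta)/\|b_i+\theta\|$, for $\theta\in\Theta_i=\{\theta\perp b_i:\|\theta\|\le2\varepsilon\}$. Define
$$V_\theta(x)=z-(z^\top\theta)b_i,\qquad \psi_\theta(x)=z\,\big\{V_\theta^\top\nabla w+w\,(d-V_\theta^\top S)\big\}.$$
Let $\hat\Psi_n(\theta)$ be the average of $Y_t\psi_\theta(X_t)$ over the first $n$ rounds after the warm start. The estimator is
$$\hat\theta_{i,n}\in\arg\min_{\theta\in\Theta_i}\|\hat\Psi_n(\theta)\|,\qquad\hat\beta_i=b_i(\hat\theta_{i,n}),$$
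with $\hat\theta_{i,0}=0$. Since $\hat\Psi_n$ is affine in $\theta$, this is a least-squares problem on a ball.

**Proposition 1.** The event $\mathcal E=\{\max_i\|b_i-\beta_i\|\le\varepsilon\}$ has probability at least $1-T^{-2}$. Condition on a warm start in $\mathcal E$. Then $\beta_i=b_i(\theta_i^*)$ for some $\theta_i^*\in\Theta_i$. With $H_i=\mathbb E[w(X)f'(X^\top\beta_i)zz^\top]$, for every $n\ge1$,
$$\mathbb E\big[(\hat\theta_{i,n}-\theta_i^*)^\top H_i(\hat\theta_{i,n}-\theta_i^*)\big]\lesssim\ell^6\,\varepsilon\,h^{\kappa/2-1}n^{-1/2}.$$

The matrix $H_i$ may be singular or even zero, so $\hat\beta_i$ need not improve on $b_i$. The next section shows that errors not detected by $H_i$ cost little outside the core.

## 5 Finite-time Regret Analysis

**Proposition 2 (Transport inequality).** Condition on a warm start in $\mathcal E$. Take any $\theta_i\in\Theta_i$, and put $\Delta_i=\theta_i-\theta_i^*$. Let $\mathrm{reg}(x)$ be the regret at $x$ of the rule $\arg\max_ix^\top b_i(\theta_i)$. Then
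$$\mathbb E[\mathrm{reg}(X)\mathbf 1_{D\setminus Q}(X)]\lesssim\ell^2\sum_i\Delta_i^\top H_i\Delta_i .$$
If $s>1$, then also
$$\mathbb E[\mathrm{reg}(X)\mathbf 1_{D}(X)]\lesssim\ell^2\sum_i\Delta_i^\top H_i\Delta_i+\ell^2h^{s-1}\varepsilon^2 .$$

**Key step of the proof.** Mistakes occur near the decision boundary, whereas $H_i$ is an integral over the interior of the region where arm $i$ is optimal. We move boundary points inward by dilating their component orthogonal to $\beta_i$. This preserves $x^\top\beta_i$, so it requires no regularity of $f'$. The dilation leaves the boundary at a speed of order $|x^\top\beta_i|$. This explains both the weight $1/|u|$ and the separate treatment of the core.

**Lemma 2.** Let $Q\subset\{\|x\|\le\ell\}$ be fixed, with $\mathbb P(X\in Q)\lesssim q$ for a known $q\in[1/T,1]$. A version of Exp4, run only on the rounds with $X_t\in Q$, has expected regret $O(\ell^2\sqrt{Tq})$ on those rounds.

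**Theorem 2 (Upper bounds).** The upper bounds of Theorem 1 hold. In types II and III, Algorithm 1 satisfies
$$R_T\ \lesssim\ \ell^2\varepsilon^{-2}+\ell^8\varepsilon h^{\kappa/2-1}\sqrt T+\begin{cases}\ell^2\,Th^{s-1}\varepsilon^2&\text{in the smooth case,}\\ \ell^2\sqrt{Th^\kappa}&\text{otherwise.}\end{cases}\tag{1}$$

## 6 Lower Bounds and Inference

The hard links for types II and III are built on a function whose slope lies entirely on the negative half-line. Let $\nu=\lceil s\rceil+1$, and define
$$f_0(0)=0,\qquad f_0'(u)=c_0\,\frac{u_-^{\nu}}{1+u_-^{\nu}} .$$
This function is concave and nondecreasing, and its derivatives of orders $1,\dots,\nu$ are bounded. Choose $c_0>0$ so small that $f_0$ and $c_0\tanh$ have Lipschitz and Hölder constants at most $1/2$ in (M3). Set $\mu_0=\inf_{\|\beta\|=1}\mathbb Ef_0'(X^\top\beta)>0$.

Given an arm $i$ and a unit vector $\zeta\perp\beta_i$, let $B^\tau$ be $B$ with $\beta_i$ replaced by $\beta_i^\tau=\beta_i\cos\tau+\zeta\sin\tau$.

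**Lemma 3 (Information about a hidden arm).** Fix $B$ with distinct indices and a hidden arm $i$. Let $f=f_0+g$ with $g$ nondecreasing. For any policy, with $R=R_T(\pi;B,f)$, the divergence from the law of the data under $(B,f)$ to the law under $(B^\delta,f)$ satisfies
$$\mathrm{KL}\lesssim\delta^2(\ell R+1)+T\delta^6+T\,\mathbb E\{g(X^\top\beta_i)-g(X^\top\beta_i^\delta)\}^2 .$$
The implied constant may depend on $B$, through Lemma 1(a).

Bounding information by regret is a known device (Broder and Rusmevichientong, 2012; Ma, Cai and Wei, 2026). Our task is to choose $g$ so that a rotation by $\delta$ is costly but hard to detect. In type II we take a constant slope $\delta^2$, and an undetected rotation costs $T\delta^4$. In type III an entire facet of the decision boundary can lie at score zero. Concentrating the slope there raises the cost to $T\delta^3$ when $s\le2$. Balancing these costs against the price $\delta^{-2}$ of detection gives the exponents $1/3$ and $2/5$.

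**Theorem 3 (Lower bounds).** The lower bounds of Theorem 1 hold, even for strictly increasing links known to the policy.

The links used for types II and III depend on $T$. The exponent $2/5$ also arises from a single fixed link.

**Proposition 3.** Let $L=2$ and $B=(\beta,-\beta)$, with $\beta$ an unknown unit vector. Let the link be known, with $f(0)=0$ and $f'(u)=\min(u_-,1)$. Every policy has worst-case regret at least $cT^{2/5}/\log T$.

**Remark 2.** For opposite indices, the stability coefficient of Arya and Ong (2026) equals $2\mathbb E[f'(Z)\mathbf 1\{Z>0\}]$ with $Z\sim N(0,1)$. Condition (M4) does not bound it below. Theorem 3 shows that no policy has a logarithmic bound that is uniform under (M4) in this case.

Call a confidence set for $B$ *honest* if its coverage is at least $0.95$ throughout $\mathcal P(B^\circ,\rho)$, where $\rho\le\rho_0$.

**Theorem 4 (Regret and inference).**

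(a) In type I, one policy has regret $O(\log T)$ and yields an honest set of diameter $O(T^{-1/2})$.

(b) In types II and III, suppose a policy has worst-case regret at most $R$. Then every honest set has expected diameter at least $c(R\ell)^{-1/2}$ at some instance. Conversely, for $T^\alpha\ell^9\le R\le T$, regret at most $R$ and diameter $O(R^{-1/2})$ are attainable together.

For Lipschitz links, the best width available to a regret-optimal policy is therefore $T^{-1/6}$ in type II and $T^{-1/5}$ in type III, up to logarithms. The inverse-square-root law itself is known in other bandit models (Simchi-Levi and Wang, 2023; Ma, Cai and Wei, 2026). Theorem 4 identifies which configurations of distinct indices are subject to it.

## 7 Conclusion

Under a common monotone link, the $\sqrt T$ rate can be improved near every configuration with distinct indices, and Theorem 1 gives the best exponent in each case. Knowledge of the link changes none of these exponents.

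We have not optimized the logarithmic factors or the dependence on $d$ and $L$. The Exp4 step uses $T^{O(dL)}$ experts. As in ABS, the context density is assumed known.

## References

- Arya, S., Bhattacharjee, S. and Sriperumbudur, B. (2026). Kernel single-index bandits: estimation, inference, and learning. arXiv:2603.18938.
- Arya, S. and Ong, C. S. (2026). Elicitation and decision geometry in single-index bandits. arXiv:2609.35622.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Bartók, G., Foster, D., Pál, D., Rakhlin, A. and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* 39.
- Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Sci.* 67.
- Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Oper. Res.* 60.
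- Dey, D., Bhore, S. and Ghosh, A. (2026). Optimal regret for single index bandits. arXiv:2605.09454.
- Foster, D., Rakhlin, A., Simchi-Levi, D. and Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. *COLT*.
- Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems* 3.
- Hao, B., Lattimore, T. and Szepesvári, C. (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.
- Kang, Y., Liu, M., Yi, B., Lyu, J., Zhang, Z., Zhou, D. and Li, Y. (2026). Single index bandits: generalized linear contextual bandits with unknown reward functions. *ICLR*; arXiv:2506.12751.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Liu, Z., Kang, Y. and Lee, T. C. M. (2026). Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025.
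- Ma, W. and Cai, T. T. (2025). Nonparametric bandits with single-index rewards: optimality and adaptivity. arXiv:2512.24669.
- Ma, W., Cai, T. T. and Wei, Y. (2026). Optimal regret–inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557.
- Newey, W. and Stoker, T. (1993). Efficiency of weighted average derivative estimators and index models. *Econometrica* 61.
- Simchi-Levi, D. and Wang, C. (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*.
- Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11.
- Yang, Z., Balasubramanian, K. and Liu, H. (2017). High-dimensional non-Gaussian single index models via thresholded score function estimation. *ICML*.

# Supplement

By (M1), $p$ is at most a constant multiple of an isotropic Gaussian density, and it is bounded below on compact sets. The bound on the score also gives
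$$p(x)\asymp p(y)\quad\text{whenever }\|x\|\le3\ell\text{ and }\|x-y\|\le3/\ell.\tag{2}$$

## A Proofs of Section 2

Theorem 1 is the combination of Theorems 2 and 3, which are proved below.

**Proof of Lemma 1.** (a) Since arm $i$ is hidden, the projections of the other indices onto $\beta_i^\perp$ do not lie in an open half-space through the origin. By the separation theorem, some convex combination of these projections is zero. Thus $\sum_{j\ne i}\lambda_j\beta_j=\gamma'\beta_i$ for convex weights $\lambda_j$, where $\gamma'=\sum_j\lambda_j\beta_j^\top\beta_i<1$. It follows that $\max_jx^\top\beta_j\ge\gamma'x^\top\beta_i$ for all $x$. Take $\gamma=\max(\gamma',0)$.

(b) One-dimensional projections of $X$ have uniformly bounded densities, which gives the bound with $\kappa=1$. Now let $B^\circ$ be of type II.

If $B^\circ$ has no opposite pair, then any two indices are uniformly linearly independent near $B^\circ$. Each pair $(X^\top\beta_i,X^\top\beta_j)$ then has a bounded density, and a union bound gives $Cr^2$.

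If $B^\circ$ has an opposite pair, then it does not lie in a hemisphere. By compactness, $\max_jx^\top\beta_j\ge c\|x\|$ for all $x$ and all $B$ near $B^\circ$. The event forces $\|X\|\le r/c$, which has probability at most $C\min(r^d,1)\le Cr^2$.

(c) Type IV is a closed set. The union of types III and IV is closed, because having an opposite pair and lying in a hemisphere are closed conditions. Type I is open: if $z$ exposes arm $i$, then its projection onto $(\beta_i')^\perp$ does so in every nearby configuration $B'$. The exponents increase from type I to type IV, so the claim follows. ∎

**Proof of Corollary 1.** For each integer $N$, cover the compact space of configurations by finitely many balls with centres $B^{(k)}$ and radii $r_k=\frac12\min\{\rho_0(B^{(k)}),1/N\}$. Let $\pi_N$ pull each arm $\lceil\ell^2\rceil$ times, form the normalized Stein averages, and select a ball containing the resulting configuration. It then runs the policy of Theorem 2 for the centre of that ball.

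By (3) below and Theorem 2, there are increasing thresholds $T_N$ such that two statements hold for $T\ge T_N$. First, at every instance the estimation error is at most $\min_kr_k$ with probability at least $1-1/T$. Second, the policy of each centre has regret at most $T^{\alpha(B^{(k)})}\ell^9$ on $\mathcal P(B^{(k)},\rho_0(B^{(k)}))$.

At horizon $T$, use the largest $N$ with $T_N\le T$. On the good event, the true instance belongs to the class of the selected centre. That centre is within $\rho+1/N$ of $B^\circ$. Since $N\to\infty$, Lemma 1(c) completes the proof. ∎

**Proof of Corollary 2.** Equal or opposite indices have probability zero. Wendel (1962) proved that $n$ independent uniform directions in $\mathbb R^k$ lie in an open half-space through the origin with probability $\mathbb P\{\mathrm{Bin}(n-1,\frac12)\le k-1\}$. Condition on $\beta_i^\circ$ and apply this to the projections of the other indices, with $n=L-1$ and $k=d-1$. Each arm is then hidden with probability $P_{L,d}$. A union bound and Hoeffding's inequality give the claims. ∎

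## B Proofs of Section 4

**Proof of Proposition 1.** For a pull of arm $i$ made independently of the context, integration by parts gives $\mathbb E[YS(X)]=\mathbb E[f'(X^\top\beta_i)]\,\beta_i$. The coordinates of $YS(X)$ are uniformly sub-exponential. By Bernstein's inequality and (M4), the normalized average of $n$ such pulls satisfies
$$\mathbb P(\|b_i-\beta_i\|>\eta)\le C\exp(-cn\eta^2),\qquad0<\eta\le1.\tag{3}$$
This gives the bound on $\mathbb P(\mathcal E)$. On $\mathcal E$, the tangent of the angle between $b_i$ and $\beta_i$ is at most $2\varepsilon$, so $\theta^*$ exists.

*The mean.* We have $\operatorname{div}V_\theta=d-1$ and $V_\theta^\top\nabla z_k=z_k$. Therefore the $k$th coordinate of $p\,\psi_\theta$ equals $\operatorname{div}(p\,w\,z_kV_\theta)$. Also $V_\theta^\top\beta_i=z^\top(\theta^*-\theta)/\|b_i+\theta^*\|$.

Arm $i$ is always pulled on $G^+$, so the terms of $\hat\Psi_n$ are i.i.d. Integrating by parts, their mean is
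$$\Psi(\theta)=\mathbb E[f(X^\top\beta_i)\psi_\theta(X)]=\frac{H_i(\theta-\theta^*)}{\|b_i+\theta^*\|}.$$

*The variance.* Since $|y\chi'(y)|\le2$, any directional derivative $\partial$ satisfies, almost everywhere on $G^+$,
$$|\partial w|\lesssim\frac1{|u|}\Big(\frac{|\partial u|}{|u|}+\frac{|\partial m|}m+\frac{|\partial\|x\||}{\|x\|}\Big).$$
Along $z$ we have $\partial u=0$ and $|\partial\|x\||\le\|x\|$. If $j$ attains the minimum in $m$, then $\partial m=m-u(1-b_i^\top b_j)$. Hence $|z^\top\nabla w|\lesssim\ell^3/|u|$.

Along $b_i$, the same display gives $|b_i^\top\nabla w|\lesssim\ell^3/u^2$. On $G^+$ we also have $|z^\top\theta|\lesssim\varepsilon\ell\lesssim|u|$ and $|V_\theta^\top S|\lesssim\ell^2$. Altogether,
$$\sup_{\theta\in\Theta_i}\|\psi_\theta\|\lesssim\ell^4|u|^{-1}\mathbf 1_{G^+}.$$

On $G^+$, $u_{(1)}=u$ and $|u_{(2)}|\le9|u|$. Split $[h/2,6\ell]$ into $O(\ell)$ dyadic ranges for $|u|$, and apply Lemma 1(b) to the configuration $(b_j)$. This yields $\mathbb E[u^{-2}\mathbf 1_{G^+}]\lesssim\ell h^{\kappa-2}$. Moreover, $\mathbb E[Y^2\mid X]\lesssim\ell^2$ on $G^+$.

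The function $\hat\Psi_n-\Psi$ is affine. Its supremum on $\Theta_i$ is therefore at most a constant times its largest norm at $0$ and at $d-1$ orthogonal vectors of length $2\varepsilon$. Consequently
$$Z_n:=\sup_{\Theta_i}\|\hat\Psi_n-\Psi\|\qquad\text{satisfies}\qquad\mathbb EZ_n\lesssim\ell^6h^{\kappa/2-1}n^{-1/2}.$$

*Conclusion.* Since $\Psi(\theta^*)=0$, the definition of $\hat\theta$ gives $\|\Psi(\hat\theta)\|\le2Z_n$. As $\|\hat\theta-\theta^*\|\le4\varepsilon$, we obtain $(\hat\theta-\theta^*)^\top H_i(\hat\theta-\theta^*)\lesssim\varepsilon Z_n$. ∎

## C Proofs of Section 5

**Proof of Proposition 2.** For each arm define the true score, the true margin and a seminorm:
$$v_i(x)=x^\top\beta_i,\qquad M_i(x)=\min_{j\ne i}x^\top(\beta_i-\beta_j),\qquad e_i(x)=|x^\top\Delta_i|+2\varepsilon\|\Delta_i\|\,|v_i(x)|.$$
We drop the subscript when the arm is fixed.

For small $\rho_0$, we have $1-\beta_i^\top\beta_j\ge\gamma_0>0$ for all $i\ne j$ throughout the class. The function $M$ is positively homogeneous and 2-Lipschitz, and
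$$\gamma_0r\le M(x+r\beta)-M(x)\le2r\qquad(r\ge0).\tag{4}$$
Since $\Delta\perp b_i$, we have $|\beta^\top\Delta|\le\varepsilon\|\Delta\|$. Together with $\|\Delta\|\le4\varepsilon$, this gives
$$e(x)\le5\varepsilon\|x\|,\qquad e(v(x)\beta)\le\tfrac32e(x).\tag{5}$$
Note also that $\Delta^\top H\Delta=\int w\,f'(v)\,(x^\top\Delta)^2p$.

*Step 1: a pointwise bound.* Write
$$b_i(\theta)-\beta=\frac{\Delta}{\|b_i+\theta\|}+\Big(\frac{\|b_i+\theta^*\|}{\|b_i+\theta\|}-1\Big)\beta .$$
The coefficient of $\beta$ has absolute value at most $\frac12\big|\|\theta\|^2-\|\theta^*\|^2\big|\le2\varepsilon\|\Delta\|$. Hence $|x^\top(b_i(\theta_i)-\beta_i)|\le e_i(x)$.

Suppose the rule errs at $x$. Of the chosen arm and the arm with the largest true score, let $i$ be the one with the larger value of $e_i(x)$. The two true scores differ by at most $2e_i(x)$, and so $|M_i(x)|\le2e_i(x)$. Therefore
$$\mathrm{reg}(x)\le\sum_i\phi_i(x),\qquad\phi(x):=\mathbf 1\{|M(x)|\le2e(x)\}\int_{|r|\le2e(x)}f'(v(x)+r)\,dr .$$

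If $\|x\|\le\ell$ and $\phi(x)>0$, then $|M(x)|\le10\varepsilon\ell$, and thus $|v(x)-u_{(1)}(x)|\le11\varepsilon\ell$. On $D\setminus Q$ this forces $|v|\ge3h$. It therefore suffices to prove, for each arm, that
$$\int_{\|x\|\le\ell,\ |v|\ge3h}\phi\,p\lesssim\ell^2\Delta^\top H\Delta\tag{6}$$
and, when $s>1$, that
$$\int_{\|x\|\le\ell,\ |v|\le3h}\phi\,p\lesssim\Delta^\top H\Delta+\ell^2h^{s-1}\varepsilon^2.\tag{7}$$
We may assume $\Delta\ne0$.

*Step 2: an interior integral.* Define
$$G=\{\|x\|\le2\ell,\ \ |v|\ge2h,\ \ 2\ell^{-3}|v|\le M\le3|v|\},\qquad I=\int_Gf'(v)\,\frac{e^2}{|v|}\,p .$$
We claim that $I\lesssim\Delta^\top H\Delta$.

Let $\zeta$ be the unit vector along the projection of $\Delta$ onto $\beta^\perp$, so that $\zeta^\top\Delta\ge\|\Delta\|/2$. The shear $x^+=x+\varepsilon v(x)\zeta$ preserves volume and $v$. Since $\varepsilon|v|\,\|\Delta\|\le2|(x^+-x)^\top\Delta|$, we have
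$$e(x)\le5|x^\top\Delta|+4|(x^+)^\top\Delta| .$$
Let $x\in G$. At both $x$ and $x^+$ we have $u=v(x)+O(\varepsilon\ell)$ and $m=M(x)+O(\varepsilon\ell)$, where $\varepsilon\ell\le\ell^{-4}|v|$. All four cutoffs in $w$ therefore equal one, and $w\ge1/(2|v|)$ at both points. The claim follows from (2) and a change of variables.

*Step 3: removing the inner integral in (6).* For each $r$, substitute $y=x+r\beta$. Where the integrand is nonzero, $|r|\le2e(x)\le10\varepsilon\ell$. By (5), $|e(y)-e(x)|\le5\varepsilon|r|\le e(x)/2$. Hence $|r|\le4e(y)$, and $|M(y)|\le6e(x)\le12e(y)$. By Fubini's theorem and (2), the left side of (6) is at most
$$C\int_Nf'(v)\,e\,p,\qquad N=\{\|y\|\le\ell+1,\ \ |v|\ge2h,\ \ |M|\le\min(12e,\,30\varepsilon\ell)\}.$$

*Step 4: transport.* For $\tau\in[\ell^{-2},2\ell^{-2}]$ and $y\in N$, put $\sigma=-\tau\operatorname{sign}v(y)$ and
$$x=v\beta+(1+\sigma)(y-v\beta)=(1+\sigma)y+\tau|v|\beta .$$
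For fixed $\tau$, this map is injective, preserves $v$, and has Jacobian $(1+\sigma)^{d-1}\asymp1$. It moves points by at most $3/\ell$, so (2) applies.

By (4), $M(x)-(1+\sigma)M(y)$ lies between $\gamma_0\tau|v|$ and $2\tau|v|$. Since $|M(y)|\le15\ell^{-4}|v|$, it follows that $x\in G$.

By (5), $(1+\sigma)e(y)=e(x-\tau|v|\beta)\le\frac52e(x)$. Thus $e(y)\le3e(x)$, and
$$|M(x-\tau|v|\beta)|=(1+\sigma)|M(y)|\le30e(x).$$
For fixed $x$, (4) shows that this inequality confines $\tau$ to an interval of length at most $60e(x)/(\gamma_0|v|)$. Changing variables and averaging over $\tau$ gives
$$\int_Nf'(v)\,e\,p\lesssim\ell^2\int_Gf'(v)\,e(x)\,p(x)\int\mathbf 1\{|M(x-\tau|v|\beta)|\le30e(x)\}\,d\tau\,dx\lesssim\ell^2I .$$
Together with Step 2, this proves (6).

*Step 5: the core.* Let $s>1$. On $[v-13h,v+13h]$, the function $f'$ is within $Ch^{s-1}$ of a polynomial of degree at most $\lceil s\rceil-2$. Rescale by $h$ and use the equivalence of norms on such polynomials. Since $f'\ge0$, we obtain
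$$\sup_{|r|\le h}f'(v+r)\lesssim h^{s-1}+\frac1h\int_{12h}^{13h}f'(v+r)\,dr .$$
On the domain of (7), $\phi$ is at most $4e\,\mathbf 1\{|M|\le2e\}$ times this supremum. The first term contributes $O(h^{s-1}\varepsilon^2\ell^2)$, because $e\le5\varepsilon\ell$ and $\mathbb P(|M(X)|\le10\varepsilon\ell)\lesssim\varepsilon\ell$.

In the second term substitute $y=x+r\beta$. Then $9h\le v(y)\le16h$, and (4) gives $11\gamma_0h\le M(y)\le27h$. Hence $y\in G$. Since $r\le\frac32v(y)$, (5) gives $e(x)\le4e(y)$. For fixed $y$, the resulting constraint $|M(y-r\beta)|\le8e(y)$ confines $r$ to an interval of length $O(e(y))$. Using (2) and $1/h\le16/v(y)$, the second term contributes $O(I)$. This proves (7). ∎

**Proof of Lemma 2.** As experts take the uniform rule and the rules $x\mapsto\arg\max_ix^\top\tilde\beta_i$, with $\tilde B$ ranging over a $1/T$-net of configurations. Their number $N$ satisfies $\log N\lesssim\ell$. One of them has regret at most $2\ell/T$ at every point of $Q$.

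Truncate the rewards to $[-3\ell,3\ell]$ and rescale them to $[0,1]$. Truncation changes expected totals by $O(1)$.

By Auer et al. (2002, Theorem 7.1), on any fixed sequence of $n$ rounds with rewards in $[0,1]$, Exp4 with parameter $\eta\in(0,1]$ has expected regret at most $2\eta n+L\log N/\eta$ against the best expert. Apply this conditionally on all contexts and noise variables, with $\eta=(Tq)^{-1/2}$. Since $\mathbb En\lesssim Tq$, undoing the rescaling gives the claim. ∎

**Proof of Theorem 2.** The expected regret of any round is at most $2\mathbb E\|X\|$. Rounds with $\|X_t\|>\ell$ contribute $O(1)$ in total.

*Type IV.* Apply Lemma 2 with $Q=\{\|x\|\le\ell\}$ and $q=1$.

*Types II and III.* The warm start costs $O(\ell^2\varepsilon^{-2})$, and the failure of $\mathcal E$ costs $O(1)$. On $\mathcal E$, the algorithm is optimal whenever $\|X_t\|\le\ell$ and $X_t\notin D$.

The current estimates are independent of $X_t$. Combining Propositions 1 and 2 and summing over rounds gives the second term of (1), and in the smooth case the third term too. In the other cases, $\mathbb P(X\in Q)\lesssim h^\kappa$ by Lemma 1(b), and Lemma 2 gives the third term.

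It remains to evaluate (1). Recall that $\varepsilon^{-2}=T^\alpha$.

- In type II, the last two terms are at most $\ell^8\varepsilon\sqrt T=\ell^8T^{1/3}$.
- In type III with $s\le2$, they are at most $\ell^8\sqrt{\varepsilon T}=\ell^8T^{2/5}$.
- In the smooth case, $\varepsilon^2=h^s$ and $T=h^{1-3s}$. Hence $\varepsilon\sqrt{T/h}=Th^{s-1}\varepsilon^2=h^{-s}=T^\alpha$.

*Type I.* Choose $K_0$ with $\mathbb P(\|X\|>K_0)\le\mu/2$. Since $0\le f'\le1$ and projections of $X$ have bounded densities, (M4) implies $f(K_0)-f(-K_0)\ge c$.

Let $z_i$ expose arm $i$ in $B^\circ$, and consider the segment $\Gamma_i=\{Kz_i+v\beta_i^\circ:|v|\le K_0+1\}$. Choose $K$ large and then $\rho_0$ small. In every configuration within $\rho_0$ of $B^\circ$, arm $i$ then has the strictly largest score at all points within distance $2$ of $\Gamma_i$. Moreover, $x^\top\beta_i$ takes every value in $[-K_0,K_0]$ on $\Gamma_i$.

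Let $\omega_i\ge0$ be smooth, equal to $1$ within distance $1$ of $\Gamma_i$, and zero beyond distance $2$. Define
$$\bar m_{i,t}=-\frac1t\sum_{r\le t}Y_r\,\frac{\nabla\omega_i(X_r)}{p(X_r)} .$$
Let $\hat\beta_{i,t}$ be a unit vector within $\rho_0$ of $\beta_i^\circ$ that is closest to $\bar m_{i,t}/\|\bar m_{i,t}\|$. Use $\beta_i^\circ$ when this is undefined. In round $t+1$, pull $\arg\max_iX_{t+1}^\top\hat\beta_{i,t}$.

This policy always pulls arm $i$ on the support of $\omega_i$. Thus $\bar m_{i,t}$ is an average of i.i.d. terms with bounded variance. Its mean is $\lambda_i\beta_i$, where $\lambda_i=\int\omega_i(x)f'(x^\top\beta_i)\,dx$.

Each level set $\{x^\top\beta_i=v\}$ with $|v|\le K_0$ contains a unit $(d-1)$-ball on which $\omega_i=1$. Hence $\lambda_i\gtrsim f(K_0)-f(-K_0)\ge c$, and
$$\mathbb E\|\hat\beta_{i,t}-\beta_i\|^2\lesssim1/t.\tag{8}$$
Given estimates with largest error $\eta$, the next round has expected regret at most
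$$\sum_{i\ne j}\mathbb E\big[2\eta\|X\|\,\mathbf 1\{|X^\top(\beta_i-\beta_j)|\le2\eta\|X\|\}\big]\lesssim\eta^2,$$
by Gaussian domination. Summing (8) gives $O(\log T)$. ∎

## D Proofs and Auxiliary Results of Section 6

For two instances $(B,f)$ and $(B',f)$, the chain rule gives the divergence of the first $t$ rounds as
$$\mathrm{KL}_t=\tfrac12\,\mathbb E_{B,f}\sum_{r\le t}\{f(X_r^\top\beta_{a_r})-f(X_r^\top\beta'_{a_r})\}^2 .\tag{9}$$
Say that a set $W$ *separates* the two instances with gap $\Lambda$ if there is an arm $j$ with the following property. On $W$, every arm other than $j$ has regret at least $\Lambda$ in the first instance, and arm $j$ has regret at least $\Lambda$ in the second.

The Bretagnolle–Huber inequality states that $P(E^c)+P'(E)\ge\frac12\exp\{-\mathrm{KL}(P,P')\}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to $E=\{a_t=j\}$, conditionally on $X_t\in W$. The expected regrets $r_t,r_t'$ of round $t$ in the two instances then satisfy
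$$r_t+r_t'\ge\tfrac12\Lambda\,\mathbb P(X\in W)\exp(-\mathrm{KL}_{t-1}).\tag{10}$$

**Lemma 4.** Fix $B$ with distinct indices and an arm $i$. There are $j\ne i$ and $x_0$ with $\|x_0\|=1/4$ at which arms $i$ and $j$ tie and all other scores are strictly smaller.

For any such $x_0$, let $\zeta$ be the normalized projection of $x_0$ onto $\beta_i^\perp$. There are $c,\tau_0>0$ such that, whenever $0\le\tau<\tau+\delta\le\tau_0$, some set $W\subset\{\|x\|\le1/2\}$ of probability at least $c\delta$ has two properties:

- In $B^\tau$, the score of $j$ exceeds every other score by at least $c\delta$ on $W$.
- In $B^{\tau+\delta}$, the score of $i$ exceeds that of $j$ by at least $c\delta$ on $W$.

*Proof.* The region where $i$ has the largest score is a polyhedral cone. It contains $\beta_i$ in its interior and is not all of $\mathbb R^d$, so it has a facet. The hyperplanes $(\beta_i-\beta_j)^\perp$ are distinct, because three distinct points of a sphere are never collinear. A generic point of the facet, rescaled, is therefore a valid $x_0$. A nonzero point where $i$ ties with another arm cannot be parallel to $\beta_i$, so $x_0^\top\zeta>0$.

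Choose a small ball $U$ around $x_0$ and small $c_1,\tau_0>0$. We may arrange that, on $U$, arm $j$ leads all arms other than $i$ by a constant, and that $\partial_\tau(x^\top\beta_i^\tau)\ge3c_1$ for $\tau\le\tau_0$. Put
$$W=\{x\in U:\ -2c_1\delta\le x^\top(\beta_i^\tau-\beta_j)\le-c_1\delta\}.$$
Both score inequalities hold on $W$. The slab defining $W$ has width at least $c_1\delta/2$ and passes within $O(\tau_0)$ of $x_0$. After decreasing $\tau_0$, the set $W$ thus has probability at least $c\delta$. ∎

**Proof of Lemma 3.** Put $a=\min(u_-,1)$. Between $u$ and $u+r$ we have $f_0'\lesssim a^\nu+r^2$, since $\nu\ge2$. Also $|f_0(u)|\gtrsim a^{\nu+1}\ge a^{2\nu}$. Hence
$$\{f_0(u+r)-f_0(u)\}^2\lesssim r^2|f_0(u)|+r^6 .\tag{11}$$
Suppose arm $i$ is pulled at a score $u<0$. By the monotonicity of $g$, Lemma 1(a) and the concavity of $f_0$, the regret of that pull is at least
$$f_0(\gamma u)-f_0(u)\ge(1-\gamma)|f_0(u)| .$$
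For $u\ge0$ we have $f_0(u)=0$.

Only pulls of arm $i$ contribute to (9). Apply (11) with $u=X_t^\top\beta_i$ and $|r|\le\delta\|X_t\|$. On rounds with $\|X_t\|^2\le C\ell$, the terms $r^2|f_0(u)|$ have expected sum $O(\delta^2\ell R)$. For $C$ large, their expected sum over the other rounds is $O(\delta^2)$. The terms $r^6$ contribute $O(T\delta^6)$. Finally, bound the contribution of $g$ by counting every round as a pull of arm $i$. ∎

**Proof of Theorem 3.** In each case the instances being compared share one strictly increasing link. Revealing that link to the policy therefore changes nothing. All links below satisfy (M3) by the choice of $c_0$, and (M4) because $f'\ge f_0'$.

*Type II.* Take $B=B^\circ$, a hidden arm $i$, and $\zeta$ from Lemma 4. Let
$$\delta=T^{-1/6},\qquad f(u)=f_0(u)+\delta^2u .$$
If the regret at $(B,f)$ exceeds $\delta^{-2}/\ell$, we are done. Otherwise Lemma 3 gives $\mathrm{KL}_T\lesssim1+T\delta^6\lesssim1$.

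By Lemma 4 with $\tau=0$, a set of probability at least $c\delta$ separates $(B,f)$ from $(B^\delta,f)$ with gap $c\delta^3$. By (10), the two regrets sum to at least $cT\delta^4=cT^{1/3}$.

*Type III.* Let $\beta_j^\circ=-\beta_i^\circ$. Choose $x_0$ of norm $1/4$ with $x_0^\top\beta_k^\circ\le0$ for all $k$. Necessarily $x_0^\top\beta_i^\circ=0$. For each $k\notin\{i,j\}$, replace $\beta_k^\circ$ by the normalization of $\beta_k^\circ-\eta x_0$. For a small fixed $\eta>0$, the resulting configuration $B$ has distinct indices and is within $\rho/2$ of $B^\circ$. Arm $i$ is hidden in $B$, and $x_0$ is a valid point for Lemma 4. Let
$$h=T^{-1/(3\bar s-1)},\qquad\delta=h^{\bar s/2}\le h,\qquad g(u)=c_0h^{\bar s}\tanh(u/h),\qquad f=f_0+g .$$
Then $\delta^{-2}=T^\alpha$ and $T\delta^6=h\le1$. By the Cauchy–Schwarz inequality and Gaussian domination,
$$\mathbb E\{g(X^\top\beta_i)-g(X^\top\beta_i^\delta)\}^2\le\delta\int_0^\delta\mathbb E\big[g'(X^\top\beta_i^\tau)^2\|X\|^2\big]\,d\tau\lesssim\delta^2h^{2\bar s-1}=1/T .$$
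As before, we may assume that the regret at $(B,f)$ is at most $\delta^{-2}/\ell$. Lemma 3 then gives $\mathrm{KL}_T\lesssim1$.

On the set $W$ of Lemma 4 with $\tau=0$,
$$x^\top\beta_i<0<x^\top\beta_j=-x^\top\beta_i<x^\top\beta_i^\delta\le x^\top\beta_i+\delta/2 .$$
These scores all lie in $[-h/2,h/2]$, and $f'\gtrsim h^{\bar s-1}$ on $[-h,h]$. So $W$ separates the instances with gap $ch^{\bar s-1}\delta$. By (10), the two regrets sum to at least $cTh^{\bar s-1}\delta^2=cT^\alpha$.

*Type I.* Take $f(u)=u$ and $B=B^\circ$, and apply Lemma 4 with $\tau_0\le\rho$. Let $r_t(\tau)$ be the expected regret of round $t$ under $B^\tau$. With $\delta=\tau_0/(2\sqrt t)$, (9) gives $\mathrm{KL}_{t-1}\lesssim1$ between $B^\tau$ and $B^{\tau+\delta}$. By (10),
$$r_t(\tau)+r_t(\tau+\delta)\gtrsim1/t\qquad(0\le\tau\le\tau_0/2).$$
Hence $\int_0^{\tau_0}r_t(\tau)\,d\tau\gtrsim1/t$. Summing over $t$ shows that some $\tau$ has regret at least $c\log T$.

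*Type IV.* Suppose $\beta_1^\circ=\beta_2^\circ$, and take $f(u)=u$. Move the other indices by at most $\rho/2$ so that they differ from $\beta_1^\circ$. Fix a unit vector $\zeta\perp\beta_1^\circ$. For small fixed $\eta>0$, there is a ball $W$ around $\beta_1^\circ+\eta\zeta$ on which $x^\top\zeta\ge\eta/2$ and arms 1 and 2 lead all others by a constant.

Rotate arm 1 by $-\delta$ and by $\delta$, where $\delta=T^{-1/2}$. On $W$ we have $x^\top(\beta_1^{\pm\delta}-\beta_2)=\pm\delta\,x^\top\zeta+O(\delta^2)$, so $W$ separates the two instances with gap $c\delta$. By (9), $\mathrm{KL}_T\lesssim1$. Then (10) gives regret at least $c\sqrt T$ in one of them. ∎

**Proof of Proposition 3.** Let $\delta=T^{-1/5}$, and compare $(\beta,-\beta)$ with $(\beta^\delta,-\beta^\delta)$. A pull at score $u$ has regret exactly $|f(u)|$. Considering the cases $u>|r|$, $|u|\le|r|$ and $u<-|r|$ gives
$$\{f(u+r)-f(u)\}^2\lesssim r^2|f(u)|+r^4\mathbf 1\{|u|\le|r|\}.$$
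Also $\mathbb E[\|X\|^4\mathbf 1\{|X^\top\beta|\le\delta\|X\|\}]\lesssim\delta$. Arguing as in Lemma 3, we get $\mathrm{KL}_T\lesssim\delta^2(\ell R+1)+T\delta^5$, where $R$ is the regret in the first instance. This is bounded unless $R>T^{2/5}/\ell$.

The set $W=\{\|x\|\le6,\ -2\delta\le x^\top\beta\le-\delta,\ x^\top\zeta\ge4\}$ has probability at least $c\delta$, and $x^\top\beta^\delta\ge\delta$ on it. It separates the instances with gap $\delta^2/2$. By (10), the two regrets sum to at least $cT\delta^3=cT^{2/5}$. ∎

**Proof of Theorem 4.** Part (a) follows from (8) and Markov's inequality.

For (b), take $B=B^\circ$, a hidden arm $i$, the link $f_0$, and $\delta=c_1(R\ell)^{-1/2}$. Theorem 3 gives $R\ell\gtrsim T^{1/3}$, so $T\delta^6\lesssim c_1^6$. By Lemma 3 with $g=0$, we have $\mathrm{KL}_T\le1/8$ when $c_1$ is small. By Pinsker's inequality, the two laws are within $1/4$ in total variation. Under $(B,f_0)$, an honest set therefore contains both $B$ and $B^\delta$ with probability at least $0.65$. These configurations are at distance at least $\delta/2$, which proves the lower bound.

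For the converse, run Algorithm 1 but reserve the last $L\lfloor c_2R\rfloor$ rounds for pulling the arms in turn. For small $c_2$, the total regret is at most $R$. By (3), a ball of radius $CR^{-1/2}$ around the normalized Stein averages from these rounds is honest. ∎
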